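# Entropic Bundle Algorithms and the Oracle Complexity of Sparse Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the oracle calls needed to minimize a convex function, 1-Lipschitz for the $\ell_1$ norm, on the positive cone of $R^d$, when some minimizer lies in the unit $\ell_p$ ball, $0<p\le1$. No smoothness or growth condition is assumed. Let the accuracy $\varepsilon\ge1/d$ be small. For $2/3<p\le1$ and $k=\varepsilon^{-2p/(2-p)}\le d$, the complexity is $k\log(2+d/k)$, up to constants depending only on $p$. For $p\le2/3$ it is $1/\varepsilon$, up to logarithmic factors. For an $s$-sparse minimizer in the unit $\ell_1$ ball, $\sqrt s/\varepsilon$ calls suffice, up to logarithmic factors. One deterministic entropic bundle algorithm attains all these bounds without knowing $p$ or $s$. Its subproblems have exponential size. We show that attaining the sparse bound in polynomial time would beat the quadratic sample barrier conjectured for negative-spike sparse PCA.

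**Key words:** nonsmooth optimization, bundle method, entropic distance, oracle complexity, sparsity.

**2020 Mathematics Subject Classification:** 90C25 · 90C60 · 65K05 · 68Q25

## 1. INTRODUCTION

We study the problem

$$(P):\quad \min\{F(x),\ x\in R^d_+\},$$

where $F:R^d\to R$ is convex and an oracle returns $F(x)$ and one subgradient at any point of the cone. Kabbadj [9] treats $(P)$ by replacing the quadratic term of the bundle method [7] with an entropic distance, and proves convergence; see also [11]. We ask how many oracle calls can be saved by using an entropy and a bundle together.

Suppose that all subgradients satisfy $\|g\|_\infty\le1$ and that a minimizer $u$ satisfies $\|u\|_1\le1$. For general bounds $M$ and $R$, replace $\varepsilon$ by $\varepsilon/(MR)$. Entropic mirror descent [2, 18] and entropic level methods [3] reach accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log d)$ calls. This guarantee is the same with or without a bundle. It also does not improve when most positivity constraints are active at $u$, as happens in a Lagrangian relaxation with few binding constraints.

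We describe such solutions by the sets

$$B_p=\Big\{u\ge0:\ \sum_iu_i^p\le1\Big\}\quad(0<p\le1),\qquad \Sigma_s=\{u\in B_1:\ |\operatorname{supp}u|\le s\}.$$

For $1/d\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, we prove the following bounds on the worst-case number of calls of the best algorithm.

| A minimizer lies in | Number of oracle calls |
|---|---|
| $B_p$, $\frac23<p\le1$, with $k=\varepsilon^{-2p/(2-p)}\le d$ | $\Theta_p\big(k\log(2+d/k)\big)$ |
| $B_p$, $p\le\frac23$ | $\Omega(\varepsilon^{-1})$ and $O\big(\varepsilon^{-1}\log d\,\log^2(1/\varepsilon)\big)$ |
| $\Sigma_s$ | $\Omega(\varepsilon^{-1})$ and $O\big(\varepsilon^{-1}\sqrt{s\log(1/\varepsilon)}\,\log d\big)$ |

The upper bounds are attained by one deterministic algorithm. The lower bounds hold for randomized algorithms too. If $d\ge\varepsilon^{-3}$, the deterministic complexity has the exact order $\varepsilon^{-1}\log d$ for each fixed $p<1/2$ and each fixed $s$.

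Thus the exponent of $1/\varepsilon$ decreases from 2 to 1 as $p$ goes from 1 to $2/3$, and then stays at 1. For $p>2/3$, the first line corresponds to an error $(\log(2+d/T)/T)^{1/p-1/2}$ after $T$ calls, which is also the optimal recovery error in compressed sensing [8]. For $p=1$ it shows that the classical factor $\log d$ is not always needed: $O(d)$ calls give accuracy $d^{-1/2}$.

The closest earlier work is that of Bullins, Guzmán, Martínez-Rubio and Molina [6]; see also [15, 17]. They show that bundle methods beat mirror descent on $\ell_p$ balls, $p\ge1$, when the objective is Lipschitz for a suitable weaker norm $\ell_q$. Their proof uses a minimax argument and sequential covers, and loses logarithmic factors. Their reduction allows a general set of comparison points, but their rates concern convex sets, and under our Lipschitz condition their rate on $B_1$ is the classical one. We borrow from [6] the idea of controlling rare deviations scale by scale. Faster rates for sparse solutions are also known under restricted strong convexity [1], which we do not assume.

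Our starting point is an elementary elimination rule. If a minimizer belongs to a known list of $n$ points of $B_1$, query the barycenter of those that could still improve the record by $\varepsilon$. Each cut removes a fraction of order $\varepsilon$ of them, so $O(\varepsilon^{-1}\log n)$ calls suffice. Applied to a net, this gives an extra factor of about $\sqrt s$ for $\Sigma_s$ and the wrong exponent for $B_p$. Our algorithm runs the rule at all scales at once, through a sum of entropies of randomly rounded points.

The results count oracle calls only. We do not claim a polynomial running time, and Proposition 4.5 gives a reason to doubt that one is possible.

Logarithms are natural, $d\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. A subscript $p$ allows dependence on $p$. We also write:

1. $\mathcal P(K)$ for the probability vectors supported in a finite set $K$, and $E_\rho$ for the expectation under $\rho$;
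2. $\mathcal F(S)$ for the convex functions $F:R^d\to R$ whose subgradients satisfy $\|g\|_\infty\le1$ and for which $(P)$ has a solution in $S$;
3. $N(S,\varepsilon)$ for the least number of calls with which a deterministic algorithm returns an $\varepsilon$-solution of $(P)$, for every $F\in\mathcal F(S)$ and every oracle for $F$;
4. $N^r(S,\varepsilon)$ for the same quantity for randomized algorithms with success probability at least $2/3$.

## 2. PRELIMINARIES

This section collects the facts on entropy and rounding used in Sections 3 and 4. For a probability vector $P$ and a nonnegative vector $Q$, put

$$D(P,Q)=\sum_zP(z)\log\frac{P(z)}{Q(z)}.$$

On probability vectors this is the entropic distance $D_{h_1}$ of [9]. It is nonnegative whenever $Q$ has mass at most 1.

**Lemma 2.1.** For probability vectors $P,P'$ and any function $f$,

$$D(P',P)\ge E_{P'}f-E_P(e^f-1).\tag{1}$$

In particular, for every set $E$,

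$$D(P',P)\ge\tfrac12P(E)-P'(E).\tag{2}$$

Proof. Jensen's inequality gives $D(P',P)\ge E_{P'}f-\log E_Pe^f$, and $\log x\le x-1$. For (2), take $f=-(\log2)\mathbf 1_E$. □

**Lemma 2.2.** Let $A$ be a finite set of positive numbers, $W_a$ $(a\in A)$ stochastic matrices, $\pi$ a positive vector and $\ell$ a linear form. Put

$$G(\rho)=\sum_{a\in A}a\,D(\rho W_a,\pi)+\ell(\rho).$$

If $\rho$ minimizes $G$ on $\mathcal P(K)$, then for all $\rho'\in\mathcal P(K)$,

$$G(\rho')-G(\rho)\ge\sum_{a\in A}a\,D(\rho'W_a,\rho W_a).$$

Proof. The right derivative of $\tau\mapsto D(P+\tau(P'-P),\pi)$ at 0 equals $D(P',\pi)-D(P,\pi)-D(P',P)$. Both are $-\infty$ if $P'$ charges a zero of $P$. Sum over $a$, and use that the derivative of $G$ at $\rho$ in the direction $\rho'-\rho$ is nonnegative. □

**Definition 2.3.** A *mesh* is a number $\delta=2^{-l}$ with $l\ge0$ an integer. For $u\in B_1$ put

$$\mu_\delta(u)=\sum_i\min(u_i,\delta),\qquad n_\delta(u)=\sum_i\log(1+u_i/\delta).$$

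The *lower rounding* of $u$ is the vector $z$ with $z_i=\delta\lfloor u_i/\delta\rfloor$. The *random rounding* has independent coordinates $z_i\in\{\delta\lfloor u_i/\delta\rfloor,\delta\lceil u_i/\delta\rceil\}$ with $Ez_i=u_i$.

Random rounding plays here the role that sampling plays in Maurey's empirical method [19].

**Lemma 2.4.** Let $\|g\|_\infty\le1$ and $a,L>0$.

(i) If $\mu_\delta(u)<a/2$, the lower rounding satisfies $\langle g,z-u\rangle<a/2$.

(ii) If $\delta\mu_\delta(u)\le a^2/(16L)$ and $\delta\le a/(8L)$, the random rounding satisfies $\Pr(\langle g,z-u\rangle\ge a/2)\le e^{-L}$.

Proof. (i) We have $\|z-u\|_1\le\mu_\delta(u)$.

(ii) The variables $g_i(z_i-u_i)$ are independent, centered and bounded by $\delta$. Their variances sum to at most $\delta\mu_\delta(u)$. Bernstein's inequality bounds the probability by

$$\exp\Big(-\frac{a^2/4}{2\delta\mu_\delta(u)+\delta a/3}\Big)\le e^{-L}.\qquad□$$

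We next define a probability $\nu$ that favours sparse vectors on coarse grids. For integers $l\ge0$ and $r\ge1$, let $\nu_{l,r}$ be the law of $2^{-l}(y_1,\dots,y_d)$, where the $y_i$ are independent and

$$\Pr(y_i=0)=1-2^{-r},\qquad \Pr(y_i=j)=\frac{2^{-r}}{j(j+1)}\quad(j=1,2,\dots).$$

Put

$$\nu=\sum_{l\ge0,\ r\ge1}\frac{\nu_{l,r}}{(l+1)(l+2)\,r(r+1)}.$$

**Lemma 2.5.** Let $Q$ be the law of either rounding of $u$ with mesh $\delta=2^{-l}$, and let $n\ge\max(1,n_\delta(u))$. Then

$$D(Q,\nu)\le Cn\log(2+d/n)+2\log(l+2).\tag{3}$$

If $u\in B_p$, then

$$\mu_\delta(u)\le\delta^{1-p},\qquad D(Q,\nu)\le C_p\,\delta^{-p}\log(2+d\delta^p).\tag{4}$$

Proof. Write $z=\delta y$. A nonzero $y_i$ contributes at most $r\log2+2\log(1+y_i)\le(r+2)\log(1+y_i)$ to $\log(1/\nu_{l,r}(z))$. A zero coordinate contributes at most $2\cdot2^{-r}$. Hence

$$\log\frac1{\nu(z)}\le2\log(l+2)+2\log(r+1)+2d\,2^{-r}+(r+2)\sum_i\log(1+y_i).$$

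Since $Ey_i\le u_i/\delta$, the last sum has expectation at most $n$. Choose $r=\lceil\log_2(2+d/n)\rceil$, so that $d2^{-r}\le n$. Then (3) follows from $D(Q,\nu)\le E\log(1/\nu(z))$.

For (4), use $\min(x,1)\le x^p$ and $\log(1+x)\le x^p/p$. Take $n=\delta^{-p}/p$ in (3), and note that $\log(l+2)\le C_p\delta^{-p}$. □

The lower bounds use two known results: Kashin's theorem for sign matrices, and the rounding form of Spencer's theorem.

**Theorem 2.6.** There are absolute constants $c_1,C_1>0$ with the following properties.

(i) [14] For every $m$ there is an $m\times2m$ matrix $B_0$ with entries $\pm1$ such that $\|B_0^\top y\|_1\ge c_1m\|y\|_2$ for all $y\in R^m$.

(ii) [16, 20] For every $m\times n$ matrix $B$ with entries in $[-1,1]$ and every $v\in[-1,1]^n$, there is $w\in\{\pm1\}^n$ with $\|B(w-v)\|_\infty\le C_1\sqrt m$.

## 3. MAIN RESULTS

In this section we define the algorithm and prove the upper bounds.

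**Assumptions A.**

(i) $F:R^d\to R$ is convex, and all its subgradients satisfy $\|g\|_\infty\le1$.

(ii) The number $T\ge2$ of oracle calls is given.

Fix a mesh $\delta_0\le1/(dT)$, and put $I=\lceil\log_2T\rceil$ and

$$Z=[0,1]^d\cap\delta_0\mathbb Z^d,\qquad U=Z\cap B_1,$$
$$\Gamma=\{2^{-i}:0\le i\le I\},\qquad A=\{2^{-i}:0\le i\le I+1\}.$$

Both roundings of a point of $U$, with any mesh, take their values in $Z$.

A *candidate* is a pair $(u,\gamma)\in U\times\Gamma$. It stands for the claim that $u$ improves on the best known value by at least $\gamma$. A scale $a\in A$ is *active* for $(u,\gamma)$ if $a\ge\gamma/2$.

For an active scale, call $Q\in\mathcal P(Z)$ *admissible* if

$$Q\{z:\langle g,z-u\rangle\ge a/2\}\le\frac{\gamma^2}{400a^2}\qquad\text{whenever }\|g\|_\infty\le1.\tag{5}$$

Only finitely many subsets of $Z$ occur in (5), so the admissible laws form a polytope. It contains the point mass at $u$. Fix an admissible law $Q_{a,u,\gamma}$ that minimizes $D(\cdot,\nu)$, and let

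$$R_a(u,\gamma)=D(Q_{a,u,\gamma},\nu).$$

For each $a\in A$, define a stochastic matrix $W_a$ from candidates to $(Z\cup\{*\})\times\Gamma$, where $*$ is an extra symbol:

- if $a$ is active, $(u,\gamma)$ is sent to $(z,\gamma)$ with $z$ drawn from $Q_{a,u,\gamma}$;
- otherwise $(u,\gamma)$ is sent to $(*,\gamma)$.

With the convention $\nu(*)=1$, put

$$\pi(z,2^{-i})=\frac{\nu(z)}{2(i+1)(i+2)}.$$

This vector is positive and has mass at most 1. Our kernel and its entropic distance are

$$H(\rho)=\sum_{a\in A}a\,D(\rho W_a,\pi)\ge0,\qquad D_H(\rho',\rho)=\sum_{a\in A}a\,D(\rho'W_a,\rho W_a).$$

---

**Algorithm 1: Multiscale Entropic Bundle Algorithm (MEBA)**

1. Input: $d$ and $T$. Put $K_0=U\times\Gamma$ and $\lambda_t=t/100$.
2. For $t=1,\dots,T$, perform steps 3 to 5.
3. Choose $\rho^{t-1}\in\arg\min\{H(\rho)-\lambda_{t-1}E_\rho\gamma:\ \rho\in\mathcal P(K_{t-1})\}$.
4. Call the oracle at $y^t=E_{\rho^{t-1}}u\in B_1$, and obtain $F(y^t)$ and $g^t$.
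5. Put
$$\varphi^t(x)=\max_{j\le t}\{F(y^j)+\langle g^j,x-y^j\rangle\},\qquad F_t=\min_{j\le t}F(y^j),$$
$$K_t=\{(u,\gamma)\in K_0:\ \varphi^t(u)+\gamma\le F_t\}.$$
Leave the loop if $K_t=\emptyset$.
6. Return the best queried point $\hat x$.

---

The function $\varphi^t$ is the full cutting-plane model, called $E_1$ in [9], and the sets $K_t$ decrease. Step 3 is a finite convex program. It is an entropic proximal step taken on distributions over candidates.

**Proposition 3.1.** (Gain of one cut) For every $\rho'\in\mathcal P(K_t)$,

$$D_H(\rho',\rho^{t-1})\ge\frac1{100}E_{\rho'}\gamma.$$

Proof. Write $\rho=\rho^{t-1}$, $y=y^t$, $g=g^t$, and put

$$Y(u,\gamma)=\langle g,u-y\rangle+\gamma.$$

Then $Y\le3$. Since $y$ is the barycenter of $\rho$, we have $E_\rho Y=E_\rho\gamma$. On $K_t$ we have $F(y)+Y\le F_t\le F(y)$, so $Y\le0$ there.

Every candidate satisfies

$$Y\le\frac\gamma2+3\sum_{a\in A,\ a\ge\gamma/2}a\,\mathbf 1\{Y\ge a\}.$$

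Indeed, either $Y<\gamma/2$, or the largest active scale $a\le Y$ satisfies $Y\le3a$. Taking expectations gives

$$E_\rho\sum_{a\ge\gamma/2}a\,\mathbf 1\{Y\ge a\}\ge\frac16E_\rho\gamma.\tag{6}$$

For $a\in A$ consider the set

$$S_a=\{(z,\gamma)\in Z\times\Gamma:\ \langle g,z-y\rangle+\gamma\ge a/2\}.$$

Note that $\langle g,z-y\rangle+\gamma=Y(u,\gamma)+\langle g,z-u\rangle$. We estimate the probability that $W_a$ sends a candidate into $S_a$.

- If $a$ is active and $Y\ge a$, it is at least $1/2$, by (5) applied to $-g$.
- If $a$ is active and $Y\le0$, it is at most $\gamma^2/(400a^2)$, by (5).
- If $a$ is not active, it is zero.

By (6), and because $\sum_{a\ge\gamma/2}1/a\le4/\gamma$, we obtain

$$\sum_aa\,(\rho W_a)(S_a)\ge\frac1{12}E_\rho\gamma,\qquad\sum_aa\,(\rho'W_a)(S_a)\le\frac1{100}E_{\rho'}\gamma.$$

Inequality (2) now gives

$$D_H(\rho',\rho)\ge\frac1{24}E_\rho\gamma-\frac1{100}E_{\rho'}\gamma.\tag{7}$$

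On the other hand, $W_1$ preserves the coordinate $\gamma$. Apply (1) with $f=\gamma$ to the term $a=1$ of $D_H$. Since $e^\gamma-1\le2\gamma$ on $[0,1]$,

$$D_H(\rho',\rho)\ge E_{\rho'}\gamma-2E_\rho\gamma.\tag{8}$$

Adding 48 times (7) to (8) gives $49D_H(\rho',\rho)\ge0.52\,E_{\rho'}\gamma$. □

**Proposition 3.2.** (Estimate in function values) For a candidate $(u,\gamma)$ with $\gamma=2^{-i}$, put

$$J(u,\gamma)=\sum_{a\in A,\ a\ge\gamma/2}a\,R_a(u,\gamma)+2\log\big(2(i+1)(i+2)\big).\tag{9}$$

If $T\gamma>100\,J(u,\gamma)$, then $F(\hat x)-F(u)<\gamma$.

Proof. A candidate removed at step $t$ satisfies $F(\hat x)\le F_t<\varphi^t(u)+\gamma\le F(u)+\gamma$. So it is enough to show that $(u,\gamma)$ is removed. Suppose that it belongs to $K_T$.

Put $G_t(\rho)=H(\rho)-\lambda_tE_\rho\gamma$, and let $V_t$ be the minimum of $G_t$ on $\mathcal P(K_t)$. For $\rho'\in\mathcal P(K_t)\subset\mathcal P(K_{t-1})$, Lemma 2.2 and Proposition 3.1 give

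$$G_t(\rho')=G_{t-1}(\rho')-\frac{E_{\rho'}\gamma}{100}\ge V_{t-1}+D_H(\rho',\rho^{t-1})-\frac{E_{\rho'}\gamma}{100}\ge V_{t-1}.$$

Thus $V_T\ge V_0\ge0$. Since $\sum_{a\in A}a<2$, the value of $H$ at the point mass at $(u,\gamma)$ is at most $J(u,\gamma)$. Hence $V_T\le J(u,\gamma)-T\gamma/100<0$, a contradiction. □

It remains to bound $J$, which does not depend on $F$.

**Theorem 3.3.** Let Assumptions A hold, let $1/d\le\varepsilon\le1/2$, and let $u\in B_1$. The output of (MEBA) satisfies $F(\hat x)-F(u)\le\varepsilon$ in each of the following cases.

(a) $u\in B_p$ with $2/3<p\le1$, and $T\ge C_p\,k\log(2+d/k)$, where $k=\varepsilon^{-2p/(2-p)}$.

(b) $u\in B_p$ with $p\le2/3$, and $T\ge C\varepsilon^{-1}\log d\,\log^2(1/\varepsilon)$.

(c) $u\in B_p$ with $p<1/2$, and $T\ge C_p\,\varepsilon^{-1}\log d$.

(d) $u\in\Sigma_s$ with $1\le s\le d$, and $T\ge C\varepsilon^{-1}\min\{s,\sqrt{s\log(1/\varepsilon)}\}\log d$.

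Proof. Take the constants large enough that $T\ge4/\varepsilon$. Let $\gamma\in\Gamma$ be the power of two in $(\varepsilon/4,\varepsilon/2]$. Replace $u$ by its lower rounding with mesh $\delta_0$. This keeps $u$ in $B_p$ or $\Sigma_s$ and changes $F(u)$ by at most $1/T\le\varepsilon/4$. By Proposition 3.2, it suffices to bound $J(u,\gamma)/\gamma$ by a constant multiple of the stated quantities.

Write the active scales as $a=2^{m-1}\gamma$ with $m\ge0$. The right side of (5) equals $e^{-L}$, where

$$L=\log(100\cdot4^m)\le5(m+1).$$

(a) Put $\beta=2p/(2-p)\in(1,2]$ and $\kappa=\gamma^{-\beta}$, so that $k\le\kappa\le16k$. Let $\delta$ be the largest mesh not exceeding $(a/(8L))^{2/(2-p)}$. Then $\delta\le a/(8L)$, and (4) gives $\delta\mu_\delta(u)\le\delta^{2-p}\le a^2/(16L)$. By Lemma 2.4 the random rounding is admissible.

Moreover $\delta^{-p}\le2(8L/a)^\beta$ and $\delta^p\le a^\beta$. Therefore (4) yields

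$$aR_a(u,\gamma)\le C_p\,L^\beta a^{1-\beta}\log(2+da^\beta).\tag{10}$$

Since $da^\beta\le2^{\beta m}d/\kappa$, the right side is at most

$$C_p(m+1)^3\,2^{-(\beta-1)m}\,\gamma\kappa\log(2+d/\kappa).$$

This is summable in $m$ because $\beta>1$. The last term of (9) is at most $C_p\gamma^{1-\beta}=C_p\gamma\kappa$. Hence $J/\gamma\le C_pk\log(2+d/k)$.

In the remaining cases we bound the last term of (9) by $C\log d$, using $\gamma>1/(4d)$.

(b) Since $B_p\subset B_{2/3}$, we may take $p=2/3$. The proof of (10) applies with $\beta=1$ and gives $aR_a\le C(m+1)\log d$. There are $O(\log(1/\varepsilon))$ active scales, so $J\le C\log d\,\log^2(1/\varepsilon)$.

(c) Use the lower rounding with the largest mesh not exceeding $(a/4)^{1/(1-p)}$. It is admissible by (4) and Lemma 2.4(i). Then $aR_a\le C_p\,a^{1-p/(1-p)}\log d$. The exponent of $a$ is positive, so $J\le C_p\log d$.

(d) For $u\in\Sigma_s$ we have, using concavity of the logarithm,

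$$\mu_\delta(u)\le\min(1,s\delta),\qquad n_\delta(u)\le\min\Big\{\frac1\delta,\ s\log\Big(1+\frac1{s\delta}\Big)\Big\}.$$

All meshes chosen below are at least $d^{-C}$. So (3) gives $R_a\le Cn\log d$, and it suffices to bound $\sum_aan$, where $n$ is chosen at each scale as in Lemma 2.5.

First use the lower rounding with the largest mesh not exceeding $a/(4s)$. It is admissible, and we can take $n=s\log(1+8/a)$. Then $\sum_aan\le Cs$.

Now put $\Lambda=\log(400/\gamma^2)$, so that $L\le\Lambda\le C\log(1/\varepsilon)$. If $s<4\Lambda$, then $s\le2\sqrt{s\Lambda}$ and we are done. Otherwise put $a_0=\sqrt{\Lambda/s}$ and use random rounding as follows.

- For $a\ge a_0$, take the largest mesh not exceeding $a^2/(16\Lambda)$, and $n=32\Lambda/a^2$.
- For $a<a_0$, take the largest mesh not exceeding $a/(4\sqrt{s\Lambda})$, and $n=s\log(1+8a_0/a)$.

In both cases $\delta\mu_\delta(u)\le a^2/(16\Lambda)$ and $\delta\le a/(8\Lambda)$, so the rounding is admissible. Finally,

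$$\sum_aan\le C\Lambda/a_0+Csa_0\le C\sqrt{s\Lambda}.\qquad□$$

**Remark 3.4.** The point $u$ need not be a minimizer. The conclusion holds simultaneously, for a single run, for all $u$ and $\varepsilon$ that satisfy one of the four conditions.

## 4. ANALYSIS OF OPTIMALITY

We now bound from below the number of calls made by any algorithm, and then discuss running time. Each function in this section is the maximum of an ordered list of affine pieces. Its oracle returns the gradient of the first piece that attains the maximum. In the lower bounds we count the output as an additional query.

**Lemma 4.1.** There is an integer $C_0\ge1$ with the following property. Let $m,r\ge1$, $n=C_0m$, $d\ge n2^r$ and $0<p\le1$. Then there are vectors $g_1,\dots,g_{mr}\in[-1,1]^d$ such that, for every $\sigma\in\{\pm1\}^{mr}$, some $u\in B_p$ satisfies

$$\sigma_j\langle g_j,u\rangle\le-\sqrt m\,n^{-1/p}\qquad\text{for all }j.$$

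Proof. Take an integer $q$ with $qc_1\ge C_1+1$, and put $C_0=2q$. Let $B$ be the $m\times n$ matrix made of $q$ copies of the matrix $B_0$ of Theorem 2.6.

The support function of $B[-1,1]^n$ is $\|B^\top y\|_1\ge qc_1m\|y\|_2$. So this set contains the Euclidean ball of radius $qc_1m$, and in particular the point $-qc_1\sqrt m\,\tau$ for each $\tau\in\{\pm1\}^m$. By Theorem 2.6(ii), there is $w(\tau)\in\{\pm1\}^n$ with

$$\tau_j\,(Bw(\tau))_j\le-\sqrt m\qquad(1\le j\le m).\tag{11}$$

Index $n2^r$ of the coordinates by the pairs $(b,\xi)$, where $1\le b\le n$ and $\xi\in\{\pm1\}^r$. Index the vectors by the pairs $(j,l)$, where $j\le m$ and $l\le r$. Put $g_{j,l}(b,\xi)=B_{jb}\,\xi_l$, and set the remaining coordinates to zero.

Given $\sigma$, let $w^l=w(\sigma_{\cdot,l})$ and $\xi^b=(w^1_b,\dots,w^r_b)$. Let $u$ equal $n^{-1/p}$ at the $n$ coordinates $(b,\xi^b)$ and zero elsewhere. Then $u\in B_p$ and $\langle g_{j,l},u\rangle=n^{-1/p}(Bw^l)_j$. The claim follows from (11). □

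The passage from such a family to a lower bound is known [4, 21]; we include the argument. For $p=1$, a related bound for Dantzig–Wolfe methods appears in [12].

**Theorem 4.2.** There is $\varepsilon_0>0$ such that the following holds. If $2/3<p\le1$, $\varepsilon\le\varepsilon_0$ and $k=\varepsilon^{-2p/(2-p)}\le d$, then

$$N^r(B_p,\varepsilon)\ge c\,k\log(2+d/k).$$

Proof. Put $m=\lfloor k/(2C_0^2)\rfloor$, $n=C_0m$ and $r=\lfloor\log_2(d/n)\rfloor$. For small $\varepsilon_0$ we have $m\ge8$. Since $d/n\ge2d/k\ge2$, we also have $r\ge c\log(2+d/k)$.

Let $\theta=\sqrt m\,n^{-1/p}$ and $\beta=2p/(2-p)$. Since $\beta/p\le2$,

$$\theta^\beta=C_0^{-\beta/p}/m\ge2/k,$$

and so $\theta>\varepsilon$. Choose $\sigma$ uniformly at random and put

$$F_\sigma(x)=\max\{\sigma_1\langle g_1,x\rangle,\dots,\sigma_{mr}\langle g_{mr},x\rangle,-\theta\}.$$

By Lemma 4.1, $F_\sigma\in\mathcal F(B_p)$ and its minimum is $-\theta$.

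At a query $x$, sort the indices whose signs are still hidden by decreasing $|\langle g_j,x\rangle|$, with ties in increasing order of $j$. Reveal their signs in this order, and stop at the first $j$ with $\sigma_j\langle g_j,x\rangle\ge0$, or when no index is left. No piece that remains hidden can be the first maximal piece. The answer is therefore determined by the revealed signs.

Conditionally on the past, the hidden signs are independent and uniform. So each query reveals at most two signs in expectation. If $T+1\le mr/4$, Markov's inequality shows that, with probability at least $1/2$, some sign is still hidden after the output $\hat x$ has been queried. In that event $F_\sigma(\hat x)\ge0$, and the error is at least $\theta>\varepsilon$. Hence $N^r(B_p,\varepsilon)\ge mr/4-1\ge mr/8$. □

The exponent cannot fall below 1, even when a minimizer belongs to the set $V$ of coordinate unit vectors. Note that $V$ is contained in every $B_p$ and every $\Sigma_s$.

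**Theorem 4.3.** There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$:

(a) if $d\ge1/\varepsilon$, then $N^r(V,\varepsilon)\ge c/\varepsilon$;

(b) if $d\ge\varepsilon^{-3}$, then $N(V,\varepsilon)\ge c\,\varepsilon^{-1}\log d$.

Proof. (a) Put $n=\lfloor1/(2\varepsilon)\rfloor$ and

$$F_0(x)=\max\Big\{1-\sum_{j\le n}x_j,\ x_1,\dots,x_n\Big\}\ge\frac1{n+1}>\varepsilon.$$

Let $F_i$ be obtained by deleting the piece $x_i$. Its minimum on the cone is 0, attained at the $i$-th unit vector.

The oracles of $F_i$ and $F_0$ agree at $x$ unless $i$ is the first index that maximizes $x_1,\dots,x_n$. Fix the random choices of the algorithm and run it on $F_0$. For all but $T+1$ values of $i$, the run on $F_i$ is identical and its error exceeds $\varepsilon$. For uniform $i$ and $T+1\le n/2$, the algorithm thus fails with probability at least $1/2$.

(b) Put $\theta=5\varepsilon\le1/2$ and $n=T+1$, and suppose that $n\le(\log d)/(9\theta)$. Define integers

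$$s_n=\lceil1/\theta\rceil,\qquad s_t=\lceil s_{t+1}/(1-\theta)\rceil,\qquad b_t=1+s_t+\dots+s_n.$$

Then $s_{t+1}\le(1-\theta)s_t$ and $s_t\le(1+3\theta)s_{t+1}$. It follows that

$$b_t\le2s_t/\theta,\qquad b_1\le4\theta^{-2}e^{3\theta n}\le\varepsilon^{-2}d^{1/3}\le d.$$

Write $x(S)=\sum_{i\in S}x_i$. Fix a set $A_1$ of $b_1$ coordinates, and put $\ell_0(x)=1-x(A_1)$. At the $t$-th query $x^t\ge0$, let $S_t$ consist of the $s_t$ indices in $A_t$ where $x^t$ is largest. Put

$$A_{t+1}=A_t\setminus S_t,\qquad \ell_t(x)=x(S_t)+\theta\,x(A_1\setminus A_t),$$

and answer according to $\max(\ell_0,\dots,\ell_t)$.

We check that these answers are those of $F=\max(\ell_0,\dots,\ell_n)$. Let $\mu$ be the least coordinate of $x^t$ on $S_t$. All coordinates of $x^t$ on $A_{t+1}$ are at most $\mu$. So for $t'>t$,

$$\begin{aligned}\ell_{t'}(x^t)-\theta x^t(A_1\setminus A_t)&\le\theta x^t(S_t)+\mu\Big(s_{t'}+\theta\sum_{t<j<t'}s_j\Big)\\&\le\theta x^t(S_t)+\mu s_{t+1}\le x^t(S_t).\end{aligned}$$

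Here we used $s_{j+1}+\theta s_j\le s_j$ repeatedly. Thus $\ell_{t'}(x^t)\le\ell_t(x^t)$, and the answers are consistent.

The set $A_{n+1}$ has one element, and $F$ attains its minimum 0 on the cone at the corresponding unit vector. On the other hand, $|A_t|=b_t$ and $s_t/b_t\ge\theta/2$, so

$$F(x^t)\ge\max\Big\{1-x^t(A_1),\ \frac\theta2x^t(A_1)\Big\}\ge\frac\theta4>\varepsilon$$

for every $t\le n$. The algorithm therefore fails. □

**Corollary 4.4.** Let $1/d\le\varepsilon\le\varepsilon_0$. The bounds in the table of Section 1 hold for both $N$ and $N^r$. If moreover $d\ge\varepsilon^{-3}$, then $N(B_p,\varepsilon)=\Theta_p(\varepsilon^{-1}\log d)$ for $p<1/2$, and $N(\Sigma_s,\varepsilon)=\Theta_s(\varepsilon^{-1}\log d)$.

Proof. Combine Theorem 3.3, applied at a minimizer, with Theorems 4.2 and 4.3. □

We turn to running time. In *negative-spike sparse PCA* one receives $m$ independent samples $\zeta_1,\dots,\zeta_m\in R^d$ and must distinguish two cases.

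- In the *null* case their law is $\mathcal N(0,\mathrm{Id})$.
- In the *planted* case it is $\mathcal N(0,\mathrm{Id}-(1-\eta)vv^\top)$, where the unknown vector $v$ has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$.

This problem was reduced to sparse regression in [5, 10]. We adapt that idea to oracle calls by a sample compression argument [13].

**Proposition 4.5.** Let $m\ge4\max(T,\log d)$, and put $b=2\sqrt{\log(dm)}$ and $\varepsilon=1/(20bs)$. Let $0\le\eta\le s\varepsilon^2$. Suppose that an algorithm finds an $\varepsilon$-solution for every $F\in\mathcal F(\Sigma_s)$ in dimension $2d$, with $T$ calls and probability at least $2/3$.

Then there is a test that accepts with probability at least $2/3-4/(dm)$ in the planted case, and at most $d^{-2}$ in the null case. It runs the algorithm $d$ times and spends $O(dm)$ arithmetic operations per call.

Proof. For $x=(x^+,x^-)\in R^{2d}$, write $y=x^+-x^-$. For $i\le d$ put

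$$F_i(x)=\max\Big\{\varepsilon,\ \frac1s-y_i,\ \pm\frac{\langle\zeta_1,y\rangle}b,\dots,\pm\frac{\langle\zeta_m,y\rangle}b\Big\}.$$

Run the algorithm on each $F_i$, aborting any run that exceeds its budget of calls or time. Accept if some output satisfies $F_i\le2\varepsilon$.

In the planted case, take $i\in\operatorname{supp}v$. We may assume $v_i>0$. Put $u=v/\sqrt s$. By the Gaussian tail bound, with probability at least $1-4/(dm)$ we have, for all $j$,

$$\|\zeta_j\|_\infty\le b,\qquad|\langle\zeta_j,u\rangle|\le b\sqrt{\eta/s}\le b\varepsilon.$$

Then the positive and negative parts of $u$ form a point of $\Sigma_s$ at which $F_i$ takes its minimum value $\varepsilon$. So $F_i\in\mathcal F(\Sigma_s)$, and the test accepts with probability at least $2/3$.

In the null case, fix $i$ and the random choices of the algorithm. For a set $S$ of at most $T$ sample indices, let $y^S$ be the output obtained when only the samples in $S$ are kept in $F_i$. Deleting pieces that the oracle never returns does not change a run. So the actual output equals $y^S$ for some such $S$.

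Acceptance requires $y^S_i\ge0.9/s$ and, for every $j$,

$$|\langle\zeta_j,y^S\rangle|\le0.1/s\le\|y^S\|_2/9.$$

For fixed $S$, the samples outside $S$ are independent of $y^S$. There are at least $3m/4$ of them, and each satisfies this inequality with probability at most $e^{-2}$. A union bound over $i$ and $S$ bounds the acceptance probability by $d\,2^me^{-3m/2}\le d^{-2}$. □

**Remark 4.6.** Take $s=\lfloor d^{1/3}\rfloor$ and $\eta=s^{-2}$. Suppose that polynomial-time tests need $s^{2-o(1)}$ samples. This hypothesis is unproved; quadratic barriers of this kind are conjectured, with supporting evidence, in [5, 10]. Under it, Proposition 4.5 shows that at an accuracy $\varepsilon=s^{-1-o(1)}$, polynomial-time algorithms need $\varepsilon^{-2+o(1)}$ calls on $\mathcal F(\Sigma_s)$. By Theorem 3.3(d), $\varepsilon^{-3/2+o(1)}$ calls suffice when time is unrestricted. No other statement in this paper depends on the hypothesis.

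## 5. CONCLUSION

For $\ell_1$-Lipschitz convex functions on the positive cone, and small $\varepsilon\ge1/d$, sparsity of one solution is enough to improve the classical bound $\varepsilon^{-2}\log d$ on the number of oracle calls.

(i) For solutions in $B_p$, the optimal exponent of $1/\varepsilon$ in high dimension is $\max\{1,2p/(2-p)\}$. Algorithm (MEBA) attains it for every $p$ without knowing $p$.

(ii) For $p>2/3$ and $\varepsilon^{-2p/(2-p)}\le d$, (MEBA) is optimal up to a constant depending on $p$, even among randomized algorithms.

We have not determined the exact dependence on $s$, nor all the logarithmic factors for $p\le2/3$. The separation between oracle complexity and polynomial-time oracle complexity is conditional on the hypothesis of Remark 4.6.
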